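# The Worst-Case Gap of the Eigen-Transformed RLT Relaxation for Box-Constrained Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek proposed strengthening the first-level Reformulation-Linearization Technique (RLT) by one convex constraint along each eigenvector of the objective matrix. For box-constrained quadratic programs in $n$ variables, we determine the worst-case gap of this relaxation, relative to the range of the objective function, up to constant factors. Without the added constraints, the worst-case gap has order $\sqrt n$. With them, it depends on how the variables are scaled before the eigenvectors are computed. It remains $\Theta(\sqrt n)$ if arbitrary boxes are left unscaled. It is $\Theta(\sqrt n/\log n)$ if the box is first mapped onto a cube. It is $\Theta(n^{1/4})$ under a new closed-form scaling that takes $O(n^2)$ operations. All three lower bounds hold even when the eigenvalues are simple, so that the relaxation is uniquely defined.

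**Key words:** Nonconvex quadratic programming, reformulation-linearization technique, eigen-transformation, scaling, worst-case analysis.

## 1. Introduction

We study lower bounds for problems of the form

$$\text{QP}:\quad \text{Minimize } f(x)=cx+x^tQx\quad\text{subject to } -1\le x_k\le 1,\quad k=1,\dots,n,$$

where $Q\neq0$ is a symmetric $n\times n$ matrix. Any quadratic program over a full-dimensional box takes this form after a translation and a scaling. Let $R$ be the difference between the largest and smallest values of $f$ on the cube, and let $v[\cdot]$ denote an optimal value. Using the range as a yardstick, as in Vavasis (1992), we call $(v[\text{QP}]-v[\text{relaxation}])/R$ the *relative gap* of a relaxation.

Sherali and Tuncbilek (1995) developed three relaxations that concern us. The linear program RLT-LP consists of the linearized pairwise products of the constraints, which for QP are the inequalities of McCormick (1976). The relaxation RLT-NLP adds a convex constraint along each coordinate axis. The relaxation RLT-NLPE instead adds one along each eigenvector of the objective matrix. They proved that RLT-LP is invariant under affine transformations, and observed that RLT-NLPE tends to be tighter than RLT-NLP. For numerical reasons, they also recommended mapping the bounding box onto a cube. We ask *whether the eigen-transformation improves the order of the worst-case gap, and how the answer depends on the scaling that precedes it*.

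The relaxations on either side of RLT-NLPE are well understood. Answering a question of Luedtke, Namazifar and Linderoth (2012), Boland et al. (2017) showed that the McCormick relaxation of a bilinear function loses a factor $\Theta(\sqrt n)$ in the worst case. Imposing the convex constraints in all directions gives a semidefinite program, whose relative gap is bounded by a constant (Nesterov, 1998; Ye, 1999).

Between these extremes, eigen-transformations have been used by Pardalos, Glick and Rosen (1987) and by Saxena, Bonami and Lee (2011). Nohra, Raghunathan and Sahinidis (2021) analyzed relaxations based on a smallest eigenvalue. Eigenvectors of a relaxed solution, as opposed to those of $Q$, yield the cuts of Sherali and Fraticelli (2002); see Günlük et al. (2026) for recent developments. Closest to our setting, de Roux, Carr and Ravi (2023) built linear relaxations from the eigenvectors of the objective matrix, and showed that these imply an eigenvalue bound for the maximum cut problem. We know of no earlier determination of the worst-case order for RLT-NLPE. The examples of Boland et al. do not settle it, because they use random and Hadamard sign patterns, on which eigenvalue bounds already have a bounded relative gap.

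We show that on the cube, the eigen-transformation gains a factor of order exactly $\log n$ in the worst case. This gain can be lost on an unscaled box. On the other hand, an explicit scaling computed from the rows of $Q$ lowers the worst-case gap to order exactly $n^{1/4}$.

Section 2 reduces the analysis to a problem about functions of a matrix. Section 3 treats unscaled boxes by an example. Sections 4 and 5 prove the upper and lower bounds for the cube, Section 6 analyzes the new scaling, and Section 7 collects the results.

## 2. Reformulation via Matrix Functions

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $|X|_1$ for the sum of the absolute values of all entries of $X$. Let $e_i$ be the $i$th unit vector, and put

$$r_i=\|Qe_i\|,\qquad \sigma=\sum_{i=1}^n r_i .$$

Let $[\cdot]_\ell$ denote linearization by the substitution $w_{ij}=x_ix_j$, where $W=(w_{ij})$ is symmetric. Then

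$$\textbf{RLT-LP}:\quad\text{Minimize } cx+\langle Q,W\rangle\quad\text{subject to } [(1\pm x_i)(1\pm x_j)]_\ell\ge0\quad\forall\, i\le j, \tag{1}$$

where all sign choices are included. Adding these constraints in pairs gives $|x_i|\le1$ and $|w_{ij}|\le1$. When $x=0$, they are equivalent to $|w_{ij}|\le 1$. Problem **RLT-NLP** adds $x_k^2\le w_{kk}$ for all $k$.

Given a positive diagonal matrix $D$, the objective matrix in the variables $Dx$ is $A=D^{-1}QD^{-1}$. Let $p_1,\dots,p_n$ be an orthonormal eigenbasis of $A$. Problem **RLT-NLPE**$(D)$ adds to (1) the constraints

$$(p_k^tDx)^2\le p_k^tDWDp_k,\qquad k=1,\dots,n. \tag{2}$$

These say that $z_k^2\le[z_k^2]_\ell$ for $z_k=p_k^tDx$, and they are unaffected by translations. Taking $D=I$ means computing the eigenvectors on the cube. Taking $D$ to hold the half-widths of an original box means computing them in the original variables. We denote the relative gap by $\operatorname{gap}(D)$, taking the supremum over eigenbases if $A$ has repeated eigenvalues.

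We use Grothendieck's inequality in two standard forms (see Pisier, 2012, and for its use in optimization, Alon and Naor, 2006). Let $\beta=\max\{x^tQy:x,y\in[-1,1]^n\}$. Since the Grothendieck constant is less than $1.8$ (Krivine, 1979),

$$\sum_{i,j}q_{ij}u_i^tv_j\le1.8\beta\qquad\text{whenever all }\|u_i\|,\|v_j\|\le1. \tag{3}$$

Moreover, there are probability vectors $\alpha,\alpha'$ such that

$$|x^tQy|\le1.8\beta\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_j\alpha'_jy_j^2\Big)^{1/2}\qquad\forall\,x,y\in\mathbb R^n. \tag{4}$$

The consequences that we need are as follows.

PROPOSITION 1. *(a) We have $|c|_1\le R/2$, $|\operatorname{tr}Q|\le R$, and $-R\le v[\mathrm{QP}]\le0$.*

*(b) If all rows of $Y$ have norm at most $1$, then the norms of the rows of $QY$ sum to at most $2R$. In particular, $\sigma\le2R$.*

*(c) There is a vector $\delta>0$ with $\sum_i\delta_i=2R$ and $\pm Q\preceq\operatorname{diag}(\delta)$.*

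*Proof.* The values of $f$ on the cube fill an interval of length $R$ that contains $f(0)=0$. This interval also contains $x^tQx=(f(x)+f(-x))/2$ for every feasible $x$. Hence it contains $\operatorname{tr}Q$, the average of $x^tQx$ over the vertices. Together with $2cx=f(x)-f(-x)$, this gives (a).

Since $x^tQy$ is the difference of the values of the quadratic form at $(x+y)/2$ and $(x-y)/2$, we have $\beta\le R$. For (b), apply (3) with the rows of $Y$ as the $v_j$ and the normalized nonzero rows of $QY$ as the $u_i$. For (c), use (4) with $y=x$ and take $\delta_i=0.9R(\alpha_i+\alpha_i')+0.2R/n$. ■

Call a real function $g$ on the spectrum of $A$ *admissible* if $g(\lambda)\le\lambda$ for every eigenvalue $\lambda$. Write $g(A)=\sum_\lambda g(\lambda)\Pi_\lambda$, where the $\Pi_\lambda$ are the spectral projections of $A$, and define

$$\mu(D)=\min\{\,|Dg(A)D|_1: g\text{ admissible}\,\}. \tag{5}$$

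This quantity determines the gap up to constants.

PROPOSITION 2. *For all $c$, $Q$ and $D$,*

$$\frac{\mu(D)}{2R}-\frac32\ \le\ \operatorname{gap}(D)\ \le\ \frac{\mu(D)}R+\frac12 .$$

*The lower bound is witnessed by a solution $(0,W)$ that is also feasible to RLT-NLP.*

*Proof.* If $g$ is admissible, then $Q-Dg(A)D$ is a nonnegative combination of the matrices $Dp_kp_k^tD$. Thus every solution of (1) and (2) satisfies

$$cx+\langle Q,W\rangle\ge cx+\langle Dg(A)D,W\rangle\ge-R/2-|Dg(A)D|_1 .$$

The upper bound follows because $v[\mathrm{QP}]\le0$.

For the lower bound, minimize $\langle Q,X\rangle$ over symmetric $X$ with entries in $[-1,1]$, subject to $\langle D\Pi_\lambda D,X\rangle\ge0$ for every eigenvalue $\lambda$. Dualizing the latter constraints with multipliers $\lambda-g(\lambda)\ge0$ shows that this linear program has value $-\mu(D)$. Let $X$ be optimal, and put $W=(X+I)/2$. Then $(0,W)$ is feasible to RLT-NLP.

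The compression of $DWD$ to each eigenspace of $A$ has nonnegative trace. Every real symmetric matrix has constant diagonal in some orthonormal basis: choose a unit vector whose Rayleigh quotient is the mean eigenvalue, and continue in its orthogonal complement. Doing this in each eigenspace gives an eigenbasis for which $(0,W)$ satisfies (2). The objective value is $(\operatorname{tr}Q-\mu(D))/2$, and Proposition 1(a) gives the claim. ■

REMARK 1. *(Simple Eigenvalues):* With $W$ and $p_1,\dots,p_n$ as just constructed, replace $A$ by $A_\varepsilon=A+\varepsilon\sum_k k\,p_kp_k^t$ and $Q$ by $DA_\varepsilon D$. For small $\varepsilon>0$ the eigenvalues are simple, so the eigenbasis is unique up to signs and order. The solution $(0,W)$ remains feasible, while its value, $R$ and $v[\mathrm{QP}]$ change continuously. Lower bounds obtained from Proposition 2 therefore do not depend on unfavorable tie-breaking.

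REMARK 2. *(Linear Version):* The upper bound uses (2) only through the $n$ linear inequalities $p_k^tDWDp_k\ge0$. Hence all our upper bounds on $\operatorname{gap}(D)$ also hold for RLT-LP augmented by these $n$ cuts.

## 3. An Illustrative Example

Let $m\geq 2$ be a power of $2$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$, divided by $\sqrt m$. Then $H^2=I$. For $Q=H$ and $c=0$, we have $v[\mathrm{QP}]\ge-m$ and $m/2\le R\le2m$, the lower bound on $R$ coming from Proposition 1(b).

The solution $x=0$, $w_{ii}=0$, $w_{ij}=-\operatorname{sign}h_{ij}$ for $i\ne j$ is feasible to RLT-NLP and has value $-(m-1)\sqrt m$. So RLT-LP and RLT-NLP have relative gap $\Omega(\sqrt m)$. In contrast, $g\equiv-1$ is admissible, so that $\mu(I)\le m$ and $\operatorname{gap}(I)\le5/2$.

Now add two variables that interact only with each other, and whose original intervals have very different lengths:

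$$Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus H,\qquad D=\operatorname{diag}(m^{3/4},m^{-3/4},1,\dots,1).$$

Here $A=Q$ and $A^2=I$, so every function of $A$ has the form $g(A)=aI+bA$. Admissibility gives $a-b\le-1$, and hence $|a|+|b|\ge1$. The first diagonal entry and the off-diagonal entries of the Hadamard block yield

$$|Dg(A)D|_1\ge m^{3/2}|a|+(m-1)\sqrt m\,|b|\ge(m-1)\sqrt m .$$

Since $R\le2(m+2)$, Proposition 2 gives $\operatorname{gap}(D)=\Omega(\sqrt m)$. The two blocks require different functions $g$, but their shared eigenvalues force them to use the same one.

PROPOSITION 3. *Over all problems in $n$ variables and all positive diagonal $D$, the worst-case relative gaps of RLT-LP, RLT-NLP and RLT-NLPE$(D)$ are each $\Theta(\sqrt n)$.*

*Proof.* Each relaxation has value at least $-R/2-|Q|_1$, and $|Q|_1\le\sqrt n\,\sigma\le2\sqrt n\,R$. For the lower bounds, pad the examples above with zero rows and columns. ■

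## 4. A Logarithmic Gain on the Cube

Let $D=I$. A constant $g$ is inexpensive when all eigenvalues are small, whereas large eigenvalues call for $g(\lambda)\approx\lambda$. We shall pass gradually from one regime to the other over about $\log n$ scales. The next result shows that, on a principal block of small norm, the costs of these scales do not accumulate: the bound is independent of the upper limit $\bar s$.

PROPOSITION 4. *Let $0<\tau<\bar s$, and suppose that*

$$Q=\begin{pmatrix}F&B\\B^t&C\end{pmatrix},\qquad\|C\|\le\tau .$$

*Put $K_s=Q(Q^2+s^2I)^{-1}$ and $K=\int_\tau^{\bar s}K_s\,ds/s$. Then the lower right block of $QKQ$ satisfies $|(QKQ)_{22}|_1\le4\sqrt n\,\sigma$.*

*Proof.* If $S$ has at most $n$ rows, then the Cauchy–Schwarz inequality gives

$$|SY|_1\le\sqrt n\,\|S\|\sum_i\|Ye_i\|. \tag{6}$$

Expand

$$(QKQ)_{22}=B^tK_{11}B+CK_{21}B+(CK_{21}B)^t+CK_{22}C. \tag{7}$$

Since $\|K_s\|\le1/(2s)$, we have $\|K\|\le1/(2\tau)$. Hence $CK_{21}$ and $CK_{22}$ have norm at most $1/2$. The column norms of $B$, and likewise those of $C$, sum to at most $\sigma$. By (6), the last three terms of (7) contribute at most $\frac32\sqrt n\,\sigma$.

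It remains to estimate $\Phi=B^tK_{11}B$. Fix $s\ge\tau$ and a real vector $y$, and let $u=(u_1,u_2)$ be the complex solution of

$$(Q-\mathrm i sI)u=(y,0). \tag{8}$$

As $K_s$ is the real part of $(Q-\mathrm isI)^{-1}$, we have $|y^t(K_s)_{11}y|\le|u_1^*y|$. Multiplying (8) by $u^*$ and taking imaginary parts gives $s\|u\|^2\le|u_1^*y|$. The second block row of (8) gives

$$\|B^tu_1\|^2=\|(C-\mathrm isI)u_2\|^2\le2s^2\|u_2\|^2 .$$

With $\Omega_s=sI+BB^t/(2s)$, it follows that $u_1^*\Omega_su_1\le s\|u\|^2\le|u_1^*y|$. Therefore

$$|u_1^*y|^2\le(u_1^*\Omega_su_1)(y^t\Omega_s^{-1}y)\le|u_1^*y|\,(y^t\Omega_s^{-1}y),$$

which proves $\pm(K_s)_{11}\preceq\Omega_s^{-1}$. Put $G=(B^tB)^{1/2}$. Then $B^t\Omega_s^{-1}B=2sG^2(2s^2I+G^2)^{-1}$, and so

$$\pm\Phi\preceq\int_0^\infty2G^2(2s^2I+G^2)^{-1}\,ds=\frac{\pi}{\sqrt2}\,G. \tag{9}$$

To turn (9) into an entrywise estimate, we use the integral solution of Lyapunov's equation (see Bhatia, 1997):

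$$S=\int_0^\infty e^{-\omega G}\,\Phi\, e^{-\omega G}\,d\omega .$$

The symmetric matrix $\Phi$ vanishes on $\ker G=\ker B$, so the integral converges and $GS+SG=\Phi$. By (9),

$$\pm S\preceq\frac\pi{\sqrt2}\int_0^\infty Ge^{-2\omega G}\,d\omega\preceq\frac{\pi}{2\sqrt2}\,I .$$

Since $\|Ge_i\|=\|Be_i\|$, inequality (6) gives $|\Phi|_1\le2|SG|_1\le(\pi/\sqrt2)\sqrt n\,\sigma$. Finally, $\pi/\sqrt2+3/2<4$. ■

Proposition 1(c) supplies a block of small norm that omits only $o(n)$ of the variables. This leads to the following bound.

PROPOSITION 5. *For every instance of QP with $n\ge2$,*

$$\operatorname{gap}(I)\le\frac{34\sqrt n}{\ln n}+7n^{3/8}.$$

*Proof.* Multiply $f$ by a positive constant so that $R=1$. Put $\tau=n^{-3/4}$, $\bar s=n^{-1/2}$ and $\Lambda=\ln(\bar s/\tau)=\frac14\ln n$, and define

$$\phi(\lambda)=\frac1\Lambda\int_\tau^{\bar s}\frac{\lambda^3}{\lambda^2+s^2}\,\frac{ds}s .$$

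Then $\phi(Q)=QKQ/\Lambda$ and $|\phi(\lambda)|\le|\lambda|$. Since $|\lambda|s^2/(\lambda^2+s^2)\le s/2$, we also have $|\lambda-\phi(\lambda)|\le\bar s/(2\Lambda)$. Hence $g=\phi-\bar s/(2\Lambda)$ is admissible, and

$$\mu(I)\le\frac{\sqrt n}{2\Lambda}+|\phi(Q)|_1. \tag{10}$$

Take $\delta$ from Proposition 1(c), and let $J=\{i:\delta_i>\tau\}$. Then $|J|\le2n^{3/4}$, and the principal submatrix of $Q$ on the complement of $J$ has norm at most $\tau$. By Proposition 4, the entries of $\phi(Q)$ with both indices outside $J$ contribute at most $4\sqrt n\,\sigma/\Lambda\le8\sqrt n/\Lambda$.

Since $\|\phi(Q)e_i\|\le r_i$, the entries with row index in $J$ contribute at most $\sqrt{|J|}\,\sigma\le2\sqrt2\,n^{3/8}$. By symmetry, the same holds for those with column index in $J$. Thus (10) gives $\mu(I)\le34\sqrt n/\ln n+4\sqrt2\,n^{3/8}$, and Proposition 2 applies. ■

## 5. Construction of Worst-Case Problems

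We now show that the logarithm is the true gain. We construct a family of matrices whose eigenvalues include a geometric sequence with alternating signs. An admissible function must have a large value at zero, change its slope along this sequence, or retain a large slope at the end. The construction penalizes all three possibilities. The same family will be used in Section 6.

### 5.1. A Chain of Eigenvalues

Fix $\theta\in(1,2]$ and integers $1\le L<M$. Put $N=2^{2M+1}\ge32$. For $\xi\in\{0,1\}^{2M+1}$ and $j=1,\dots,M$, define

$$\psi_j(\xi)=(-1)^{\xi_1\xi_2+\xi_3\xi_4+\dots+\xi_{2j-1}\xi_{2j}+\xi_{2j+1}}.$$

Apart from the last bit, these are the standard bent functions of Rothaus (1976). For uniformly distributed $\xi$, they are independent uniform signs, because $\psi_j$ changes sign with the bit $\xi_{2j+1}$, on which its predecessors do not depend.

The identity $(-1)^{ab}=\frac12(1+(-1)^a+(-1)^b-(-1)^{a+b})$ for $a,b\in\{0,1\}$ gives

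$$\psi_j=2^{-j}\sum_{\chi\in\mathcal S_j}\kappa_\chi\,\chi,\qquad\kappa_\chi=\pm1 .$$

Here $\mathcal S_j$ is the set of the $4^j$ characters $\chi(\xi)=(-1)^{\alpha\cdot\xi}$ for which the last nonzero coordinate of $\alpha$ is $\alpha_{2j+1}$. These sets are disjoint.

Introduce $2N$ *main variables*, indexed by two copies of $\{0,1\}^{2M+1}$. Let $V_j$ have the columns $(\chi,\kappa_\chi\chi)/\sqrt{2N}$ for $\chi\in\mathcal S_j$. The columns of all the $V_j$ together are orthonormal. Every diagonal entry of $V_jV_j^t$ equals $4^j/(2N)$, and its entry joining $\xi$ in one copy to $\xi'$ in the other equals

$$2^j\psi_j(\xi+\xi')/(2N), \tag{11}$$

where addition is modulo $2$.

For $j=1,\dots,L$, choose an integer $k_j\ge1$ and a number $\eta_j\ge0$. Introduce a separate set of $n_j=k_j4^j$ *auxiliary variables*, divided into $4^j$ groups of size $k_j$. Let the columns of $U_j$ be the indicator vectors of these groups, divided by $\sqrt{k_j}$. Let $E_j$ be the identity on these $n_j$ variables minus $U_jU_j^t$. Extend all matrices by zeros to the whole set of variables.

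Put $\lambda_j=-(-\theta)^{-j}$ for $0\le j\le L$, and

$$a_j=\lambda_{j-1}+\lambda_j,\qquad b_j=\sqrt{-\lambda_{j-1}\lambda_j},\qquad j=1,\dots,L .$$

Thus $|a_j|=(\theta-1)\theta^{-j}$ and $b_j^2=\theta^{1-2j}$. Take $c=0$ and

$$Q=\sum_{j=1}^L\Big[a_jU_jU_j^t+b_j(U_jV_j^t+V_jU_j^t)+\eta_jE_j\Big]+\lambda_LV_MV_M^t. \tag{12}$$

PROPOSITION 6. *For the problem defined by (12),*

$$\frac R2\le\sum_{j=1}^L(|a_j|+\eta_j)n_j+2\sqrt{2N}\Big(\sum_{j=1}^Lb_j^2n_j\Big)^{1/2}+2N\theta^{-L}, \tag{13}$$

*and*

$$\mu(I)\ge\frac N{2T},\qquad\text{where}\quad T=\Big(4\sum_{j=1}^L(\theta/2)^{2j}+\theta^{2L}4^{-M}\Big)^{1/2}. \tag{14}$$

*Proof.* For $x$ in the cube, we have $\|U_j^tx\|^2\le n_j$, $x^tE_jx\le n_j$ and $\sum_j\|V_j^tx\|^2\le2N$. By the Cauchy–Schwarz inequality, $|x^tQx|$ is at most the right-hand side of (13), which proves (13).

For (14), we first describe the invariant subspaces of $Q$. For $j\le L$, corresponding columns of $U_j$ and $V_j$ span a plane on which $Q$ acts as

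$$Q_j=\begin{pmatrix}a_j&b_j\\b_j&0\end{pmatrix},$$

with eigenvalues $\lambda_{j-1}$ and $\lambda_j$. On the ranges of $E_j$ and $V_M$, it acts as the scalars $\eta_j$ and $\lambda_L$. It vanishes on the orthogonal complement of all these subspaces. This complement is nonzero and is supported on the main variables.

Let $g$ be admissible, and define the slopes $s_j=(g(\lambda_j)-g(0))/\lambda_j$. The principal block of $g(Q)$ on the main variables is

$$g(0)I+\sum_{j\in\{1,\dots,L,M\}}\Delta_jV_jV_j^t. \tag{15}$$

Here $\Delta_M=\lambda_Ls_L$, while for $j\le L$ the number $g(0)+\Delta_j$ is the lower right entry of $g(Q_j)$.

Since $g(Q_j)$ is a linear combination of $I$ and $Q_j$, it equals $(g(0)+\Delta_j)I+\gamma_jQ_j$ for some $\gamma_j$. Comparing eigenvalues gives $s_j=\gamma_j+\Delta_j/\lambda_j$ and $s_{j-1}=\gamma_j+\Delta_j/\lambda_{j-1}$. Hence $|s_j-s_{j-1}|\le2\theta^j|\Delta_j|$. Also, $g(-1)\le-1$ means that $s_0\ge1+g(0)$. Put $Z=(\sum_j4^j\Delta_j^2)^{1/2}$, with $j$ ranging as in (15). Then

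$$1\le|g(0)|+|s_0|\le|g(0)|+\sum_{j=1}^L2\theta^j|\Delta_j|+\theta^L|\Delta_M|\le|g(0)|+TZ. \tag{16}$$

We now estimate the entries of (15). Khintchine's inequality states that $\mathbb E|\sum_jy_j\psi_j|\ge\|y\|/\sqrt2$ for independent uniform signs $\psi_j$ (Szarek, 1976). By (11), the two off-diagonal $N\times N$ blocks of (15) therefore contribute

$$N\,\mathbb E\Big|\sum_j2^j\Delta_j\psi_j\Big|\ge NZ/\sqrt2$$

to $|g(Q)|_1$. Since $\sum_{j\le M}4^j\le N$ and $N\ge32$, the diagonal of (15) contributes

$$\Big|2Ng(0)+\sum_j4^j\Delta_j\Big|\ge2N|g(0)|-Z\sqrt N\ge2N|g(0)|-NZ/5 .$$

Adding these estimates, and using $T\ge1$ and (16), we obtain

$$|g(Q)|_1\ge N\big(2|g(0)|+Z/2\big)\ge\frac N{2T}\big(|g(0)|+TZ\big)\ge\frac N{2T}.\qquad■$$

The bound (14) survives taking the direct sum of $Q$ with any symmetric matrix $Q'$, because $g(Q\oplus Q')=g(Q)\oplus g(Q')$.

### 5.2. Tightness of the Logarithmic Gain

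With $\theta=2$, all the links of the chain carry the same weight in $T$. This choice matches Proposition 5.

PROPOSITION 7. *The supremum of $\operatorname{gap}(I)$ over instances of QP in $n$ variables is $\Theta(\sqrt n/\log n)$. The lower bound holds even if $Q$ has simple eigenvalues and the constraints of RLT-NLP are also imposed.*

*Proof.* Proposition 5 gives the upper bound. For the lower bound, take $\theta=2$, $M=L+1$, $k_j=1$ and $\eta_j=0$. Then $N=8\cdot4^L$, and there are at most $3N$ variables. By (13),

$$R/2\le2^{L+1}+4\sqrt{NL}+16\cdot2^L=O(\sqrt{NL}).$$

Since $T^2=4L+1/4$, inequality (14) gives $\mu(I)=\Omega(N/\sqrt L)$. Hence $\mu(I)/R=\Omega(\sqrt N/L)$.

Given a large $n$, choose the largest $L$ for which $3N\le n$, and pad $Q$ with zeros. Then $N>n/12$ and $L=O(\log n)$. Proposition 2 and Remark 1 give the assertion. ■

## 6. Enhancement of the Relaxation by Scaling

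The cube equalizes the intervals of the variables but takes no account of the objective function. We propose instead the scaling $D_*=\operatorname{diag}(d_1,\dots,d_n)$, where $d_i>0$ and

$$d_i^2=\frac\sigma n+r_i+\sum_{j:\,r_j>0}\frac{q_{ij}^2}{r_j},\qquad i=1,\dots,n. \tag{17}$$

It requires $O(n^2)$ arithmetic operations and $O(n)$ square roots. The last two terms ensure that every row of the scaled matrix has norm at most one, and the first keeps each $d_i$ from being too small. The relaxation has the same size as before, but its guarantee improves by a power of $n$.

PROPOSITION 8. *For every instance of QP, $\operatorname{gap}(D_*)\le10\,n^{1/4}$.*

*Proof.* Write $D=D_*$ and $A=D^{-1}QD^{-1}$. From (17), $\sum_id_i^2=3\sigma$. Since $d_j^2\ge r_j$, and $q_{ij}=0$ when $r_j=0$,

$$\|Ae_i\|^2=\frac1{d_i^2}\sum_j\frac{q_{ij}^2}{d_j^2}\le\frac1{d_i^2}\sum_{j:\,r_j>0}\frac{q_{ij}^2}{r_j}\le1 .$$

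Hence row $j$ of $D^{-1}A$ has norm at most $1/d_j\le\sqrt{n/\sigma}$. Applying Proposition 1(b) to $DA^2=Q(D^{-1}A)$ gives

$$\sum_id_i\|A^2e_i\|\le2R\sqrt{n/\sigma}. \tag{18}$$

Put $h=n^{1/4}$. Let $\phi(\lambda)=\lambda$ if $|\lambda|>h$, and $\phi(\lambda)=0$ otherwise. Then $g=\phi-h$ is admissible. Since $|\phi(\lambda)|\le\lambda^2/h$, we have $\|\phi(A)e_i\|\le\|A^2e_i\|/h$. By the Cauchy–Schwarz inequality and (18),

$$|D\phi(A)D|_1\le\sqrt{3\sigma}\sum_id_i\|\phi(A)e_i\|\le2R\sqrt{3n}/h .$$

Therefore $\mu(D)\le3\sigma h+2R\sqrt{3n}/h\le(6+2\sqrt3)R\,n^{1/4}$, and Proposition 2 gives the result. ■

If all rows of $Q$ have the same norm, then $D_*$ is a multiple of $I$, and $\operatorname{gap}(D_*)=\operatorname{gap}(I)$. We show that the exponent $1/4$ is sharp by making the rows of (12) equal in norm.

PROPOSITION 9. *For every sufficiently large $n$, there is an instance of QP with $r_1=\dots=r_n$ and $\operatorname{gap}(I)=\Omega(n^{1/4})$, even if the constraints of RLT-NLP are also imposed. Consequently, the supremum of $\operatorname{gap}(D_*)$ over instances in $n$ variables is $\Theta(n^{1/4})$.*

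*Proof.* Take $\theta=3/2$ and $M\ge2$, and let $L$ be the largest integer with $\theta^{2L}\le2^M$. Then $1\le L<M$ and $\theta^L=\Theta(N^{1/4})$. Also $T^2\le36/7+1<9$, so that $\mu(I)\ge N/6$ by (14).

The squared row norms of $Q$ are the diagonal entries of $Q^2$. For every main variable, this entry is

$$\rho^2=\frac1{2N}\sum_{j=1}^Lb_j^24^j+\frac14\theta^{-2L}.$$

The sum is $O(\theta^{-2L}4^L)$, and $4^L\le N/8$. Hence $\theta^{-L}/2\le\rho=O(\theta^{-L})$.

For an auxiliary variable of the $j$th set, the entry is

$$\frac{a_j^2+b_j^2}{k_j}+\eta_j^2\Big(1-\frac1{k_j}\Big),\qquad\text{where}\quad a_j^2+b_j^2=\frac74\theta^{-2j}.$$

Choose $k_j=\lceil7\theta^{2(L-j)}\rceil$. The first term is then at most $\theta^{-2L}/4\le\rho^2$, so some $\eta_j\in[0,2\rho]$ makes the entry equal to $\rho^2$. All rows now have norm $\rho$.

Since $n_j\le8\theta^{2L}(16/9)^j$, we have $\sum_jn_j\le19\cdot4^L\le3N$. Thus there are at most $5N$ variables, and $\sum_j\eta_jn_j=O(N\theta^{-L})$. Furthermore,

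$$\sum_j|a_j|n_j=O\Big(\theta^{2L}\sum_{j\le L}(32/27)^j\Big)=O(4^L\theta^{-L}),$$

$$\sum_jb_j^2n_j=O\Big(\theta^{2L}\sum_{j\le L}(64/81)^j\Big)=O(\theta^{2L}).$$

By (13), $R=O(N\theta^{-L}+\sqrt N\,\theta^L)=O(N^{3/4})$.

Given a large $n$, choose the largest $M$ with $5N\le n$, so that $n<20N$, and pad $Q$ with a block $\rho I$. This preserves the common row norm and the bound on $\mu(I)$, and adds at most $n\rho=O(N^{3/4})$ to $R$. Proposition 2 now gives the lower bound, and Proposition 8 gives the matching upper bound. ■

REMARK 3. *(Simple Eigenvalues):* The lower bound on $\operatorname{gap}(D_*)$ also holds with a scaled matrix that has simple eigenvalues. Remark 1 needs an extra step here, because $D_*$ depends on $Q$.

Normalize the matrix of Proposition 9 so that all $r_i=1$. Let $W$ and the perturbation $Q_\varepsilon$ be as in Remark 1, with $D=I$. For $y>0$, put $Y=\operatorname{diag}(\sqrt{y_i})$, and let $\Psi_\varepsilon(y)$ be the vector $(d_i^2)$ that (17) assigns to $YQ_\varepsilon Y$. Let $S=(q_{ij}^2)$, which is symmetric and doubly stochastic. At $\varepsilon=0$, the row norms of $YQY$ are $\sqrt{y_i(Sy)_i}$. Hence $\Psi_0(\mathbf 1)=3\cdot\mathbf 1$, and on directions with zero sum, the derivative of $\Psi_0$ at $\mathbf 1$ is

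$$\tfrac12(I+S)+I+\tfrac12S(I-S)=2I-\tfrac12(I-S)^2 .$$

This matrix does not have the eigenvalue $3$. By the implicit function theorem, the system $\Psi_\varepsilon(y)=\gamma y$, $\sum_iy_i=n$ has a solution $(y,\gamma)$ that tends to $(\mathbf 1,3)$ as $\varepsilon\to0$.

For the objective matrix $YQ_\varepsilon Y$, we then have $D_*=\sqrt\gamma\,Y$, and the scaled matrix $Q_\varepsilon/\gamma$ has simple eigenvalues. The solution $(0,(\min_iy_i)Y^{-1}WY^{-1})$ is feasible to both RLT-NLP and RLT-NLPE$(D_*)$. Its value tends to $\langle Q,W\rangle$, so the lower bound persists.

REMARK 4. *(Other Scalings):* By Proposition 9, every rule that returns a multiple of $I$ on matrices with equal row norms has worst-case gap $\Omega(n^{1/4})$, the worst case being taken over eigenbases as well. A better scaling always exists. With $D=\operatorname{diag}(\sqrt{\delta_i})$ from Proposition 1(c), the function $g\equiv-1$ is admissible, and so $\operatorname{gap}(D)\le5/2$. This is a form of the familiar link between optimized eigenvalue bounds and semidefinite relaxations (see Delorme and Poljak, 1993, and Nesterov, 1998). The vector $\delta$ is itself specified by a semidefinite program.

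## 7. Summary and Conclusions

Table I collects the worst-case orders.

TABLE I. Worst-case relative gaps for box-constrained problems in $n$ variables

| Relaxation | Scaling before the eigen-transformation | Gap | Source |
|---|---|---|---|
| RLT-LP, RLT-NLP | irrelevant | $\Theta(\sqrt n)$ | Boland et al. (2017); Proposition 3 |
| RLT-NLPE | none (arbitrary box) | $\Theta(\sqrt n)$ | Proposition 3 |
| RLT-NLPE | box mapped onto a cube | $\Theta(\sqrt n/\log n)$ | Propositions 5 and 7 |
| RLT-NLPE | formula (17) | $\Theta(n^{1/4})$ | Propositions 8 and 9 |

Diagonal scaling has no effect on the values of RLT-LP and RLT-NLP, but it governs the order of the worst-case gap of RLT-NLPE. Since (17) takes fewer operations than a dense eigen-decomposition, it is a natural step to perform first. Our results are worst-case statements with unoptimized constants. They do not imply that (17) gives the tighter bound on every instance, and we have not tested it computationally.

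## References

1. Alon, N. and A. Naor (2006), Approximating the Cut-Norm via Grothendieck's Inequality, *SIAM Journal on Computing* **35**, 787–803.
2. Bhatia, R. (1997), *Matrix Analysis*, Springer, New York.
3. Boland, N., S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink (2017), Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions, *Mathematical Programming* **162**, 523–535.
4. Delorme, C. and S. Poljak (1993), Laplacian Eigenvalues and the Maximum Cut Problem, *Mathematical Programming* **62**, 557–574.
5. de Roux, D., R. Carr, and R. Ravi (2023), Instance-Specific Linear Relaxations of Semidefinite Optimization Problems, arXiv preprint.
6. Günlük, O., P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke (2026), Sparse Cuts for the Positive Semidefinite Cone, arXiv:2603.09864.
7. Krivine, J.-L. (1979), Constantes de Grothendieck et fonctions de type positif sur les sphères, *Advances in Mathematics* **31**, 16–30.
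8. Luedtke, J., M. Namazifar, and J. Linderoth (2012), Some Results on the Strength of Relaxations of Multilinear Functions, *Mathematical Programming* **136**, 325–351.
9. McCormick, G. P. (1976), Computability of Global Solutions to Factorable Nonconvex Programs: Part I, *Mathematical Programming* **10**, 147–175.
10. Nesterov, Yu. (1998), Semidefinite Relaxation and Nonconvex Quadratic Optimization, *Optimization Methods and Software* **9**, 141–160.
11. Nohra, C. J., A. U. Raghunathan, and N. V. Sahinidis (2021), Spectral Relaxations and Branching Strategies for Global Optimization of Mixed-Integer Quadratic Programs, *SIAM Journal on Optimization* **31**, 142–171.
12. Pardalos, P. M., J. H. Glick, and J. B. Rosen (1987), Global Minimization of Indefinite Quadratic Problems, *Computing* **39**, 281–291.
13. Pisier, G. (2012), Grothendieck's Theorem, Past and Present, *Bulletin of the American Mathematical Society* **49**, 237–323.
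14. Rothaus, O. S. (1976), On "Bent" Functions, *Journal of Combinatorial Theory, Series A* **20**, 300–305.
15. Saxena, A., P. Bonami, and J. Lee (2011), Convex Relaxations of Non-Convex Mixed Integer Quadratically Constrained Programs: Projected Formulations, *Mathematical Programming* **130**, 359–413.
16. Sherali, H. D. and B. M. P. Fraticelli (2002), Enhancing RLT Relaxations via a New Class of Semidefinite Cuts, *Journal of Global Optimization* **22**, 233–261.
17. Sherali, H. D. and C. H. Tuncbilek (1995), A Reformulation-Convexification Approach for Solving Nonconvex Quadratic Programming Problems, *Journal of Global Optimization* **7**, 1–31.
18. Szarek, S. J. (1976), On the Best Constants in the Khinchin Inequality, *Studia Mathematica* **58**, 197–208.
19. Vavasis, S. A. (1992), Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming* **57**, 279–311.
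20. Ye, Y. (1999), Approximating Quadratic Programming with Bound and Quadratic Constraints, *Mathematical Programming* **84**, 219–226.
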